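# Sub-Gaussian Distributed Estimation with Multiple Samples per User: The Price in Bits and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds $m$ samples from an unknown distribution on $k$ symbols and sends $\ell$ bits. For $m\ge k\log k$ and enough users, Acharya, Canonne, Liu, Sun and Tyagi found the minimax expected total variation error and attained it without interaction. We determine how far their guarantee can be strengthened to a sub-Gaussian tail bound holding at all confidence levels at once. For $m\ge k$ and $n\min\{\ell,k\}\ge Ck\log(2m/k)$, the best variance proxy of an $R$-round sequentially interactive protocol is, up to absolute constants,
$$\frac1{mn}\left(1+\frac{k\log^{(R)}(m/k)}{\ell}+\mathbb 1\{R\ge2\}\frac{\log^{(R-1)}(m/k)}{2^\ell}\right),$$
where $\log^{(R)}$ is the $R$-fold iterated logarithm, truncated below at 1. In this regime, for $\ell\le k$, noninteractive protocols lose a factor $\log(m/k)$, and $\log^*(m/k)-O(1)$ rounds are necessary and sufficient to remove the loss. The loss occurs in the large deviations, and comes from a Kraft-type inequality between the error exponents at different accuracies.

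## 1 Introduction

Users in a distributed system often hold many observations but can transmit only a few bits. Acharya, Canonne, Liu, Sun and Tyagi [1] showed that the extra observations remain valuable. With $m\ge k$ samples per user and enough users, they give a noninteractive protocol that learns a $k$-ary distribution with expected total variation error
$$O\left(\sqrt{\frac{k}{mn}\Big(1+\frac k\ell\Big)}\right).\tag{1}$$
For $m\ge k\log k$ and $n>(k/\ell)^2$ they prove that (1) is optimal, even with sequential interaction.

The rate in that regime is therefore settled, but one may hope for a stronger kind of guarantee. The empirical distribution of the pooled samples has sub-Gaussian tails, so a single estimator serves every confidence level. Can (1) be strengthened in the same way? We show that without interaction it cannot, and we determine what each further round achieves.

### 1.1 Problem setup

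Each user has $m$ i.i.d. samples from $\mathbf p\in\Delta_k$ and speaks at most once, using $\ell$ bits. In each round of an *$R$-round protocol*, a set of users speak simultaneously. This set and its randomized encoders may depend on earlier rounds and on public randomness. The server then outputs $\hat{\mathbf p}\in\Delta_k$. The case $R=1$ is the noninteractive model, and $R=n$ covers all sequentially interactive protocols.

A protocol is *$v$-sub-Gaussian* if
$$\Pr_{\mathbf p}\big[\mathrm{TV}(\hat{\mathbf p},\mathbf p)^2>v(k+t)\big]\le e^{-t}\qquad\text{for all }\mathbf p\in\Delta_k\text{ and all }t\ge0.\tag{2}$$
Let $V_R$ be the infimum of such $v$ over $R$-round protocols. By McDiarmid's inequality, the pooled empirical distribution satisfies (2) with $v=1/(mn)$. The sub-Gaussian version of (1) would be $v=O((1+k/\ell)/(mn))$.

Throughout, $m\ge k\ge2$, $\log$ is in base 2, and $\|\cdot\|$ is the Euclidean norm. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants, which in particular do not depend on $R$. We set
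$$\lambda=L_0=m/k,\qquad L_{r+1}=\max\{1,\log L_r\}.$$

### 1.2 Our results

Define
$$v_R:=\frac1{mn}\left(1+\frac{kL_R}{\ell}+\mathbb 1\{R\ge2\}\frac{L_{R-1}}{2^\ell}\right).$$

**Theorem 1.1.** *If $m\ge k$ and $n\min\{\ell,k\}\ge CkL_1$, then $V_R\lesssim v_R$ for every $R\ge1$. No public randomness is needed.*

**Theorem 1.2.** *If $m\ge k$ and $n\ell\ge k$, then $V_R\gtrsim v_R$ for every $R\ge1$.*

Under the hypotheses of Theorem 1.1, the two bounds match and have the following consequences.

- For $\ell\le k$, the sub-Gaussian version of (1) is attainable if and only if $L_R=O(1)$, that is, $R\ge\log^*(m/k)-O(1)$.
- Matching the centralized tail bound takes $\Theta(kL_R)$ bits per user. For the centralized expected error, $O(k)$ bits suffice by (1).
- For binomial estimation with one bit ($k=2$, $\ell=1$), the orders of $mnV_R$ for $R=1,2,3,4,\dots$ are
$$\log m,\quad\log m,\quad\log\log m,\quad\log\log\log m,\quad\dots$$
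 The second round gains nothing, and each later round takes a logarithm.

The localization stage of [1] divides the users among the digits of a Gray code, one group per scale. Our last result shows that all noninteractive protocols must share a budget among scales. It also characterizes the possible ways of sharing it.

**Theorem 1.3.** *Let $m\ge k$ and $J=\lfloor\log_4\lambda\rfloor$.*

*(a) If a noninteractive protocol satisfies $\sup_{\mathbf p}\Pr[\mathrm{TV}(\hat{\mathbf p},\mathbf p)\ge2^{-j}/384]\le e^{-t_j}$ for $0\le j\le J$, then*
$$\sum_{j=0}^J4^jt_j\lesssim\frac{mn\ell}{k}.$$

*(b) Let $\ell\le k$ and $n\ell\ge CkL_1$. If $t_0\ge\dots\ge t_J\ge0$ and $\sum_j4^jt_j\le mn\ell/k$, then some noninteractive protocol satisfies $\sup_{\mathbf p}\Pr[\mathrm{TV}(\hat{\mathbf p},\mathbf p)>C2^{-j}]\le e^{-t_j}$ for $0\le j\le J$.*

Under the hypotheses of (b), any single prescribed $t\ge n\ell$ can be served with error $O(\sqrt{kt/(mn\ell)})$: take $t_j=t$ on an initial segment and $t_j=0$ afterwards. The logarithm is thus the price of serving all levels together.

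Our lower bounds concern these large deviations and do not raise the known bounds on expected error. We do not treat $m<k$ or computational efficiency.

### 1.3 Related work

Yuan, Guo and Huang extended [1] to $\ell^p$ losses and a wider range of parameters [15], and to nonparametric models [16]. These results concern expected loss, as does the lower bound framework [2] used in [1]. For one-bit estimation of a scalar mean, Lau and Scarlett [7] and Miao [11], among others, recently showed that interaction is unnecessary when the accuracy and confidence are prescribed. We know of no earlier lower bound on the cost of simultaneous confidence levels in our model.

The distinction between one confidence level and many was studied for heavy-tailed data by Devroye, Lerasle, Lugosi and Oliveira [5]. It also resembles Ziv's observation that an analog code cannot in general be optimal at all noise levels [17]. Interaction is known to help in sparse mean estimation [3], and iterated logarithms occur in round trade-offs for sparse set disjointness [12].

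Our protocol follows the localization and refinement design of Cai and Wei [4] and of [1]. It uses Kashin frames, as in [8], and modulo quantizers, as in [10]. The lower bound applies Talagrand's transportation inequality [13], through a sequential coupling in the manner of Marton [9], across the scales of a prior.

**Organization.** Section 2 gives the protocols and Section 3 the lower bounds.

## 2 The $R$-round protocol: proof of Theorem 1.1

We need three constructions before stating the protocol.

**Smoothing.** Each user replaces each sample, with probability $1/2$, by a uniform symbol. This costs a factor 2 in the error and lets us assume that
$$\mathbf p\in\mathcal P:=\{\mathbf q\in\Delta_k:\min_i\mathbf q_i\ge1/(2k)\}.$$
A user with counts $(Z_i)_{i\le k}$ then draws independent chi variables and forms
$$T=(\chi_{2Z_i+1})_{i\le k}\big/\sqrt{2m+1}.$$
Write $\tau=\tau(\mathbf p)=\mathbb ET$, and let $e_u=T_u-\tau$ be the noise of user $u$.

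**Lemma 2.1.** *Let $\mathbf p,\mathbf q\in\mathcal P$.*

1. *For every 1-Lipschitz $F$ and real $s$, $\mathbb Ee^{s(F(T)-\mathbb EF(T))}\le e^{s^2/(4m)}$.*
2. *$\|\tau(\mathbf p)\|\le2$, and $\mathrm{TV}(\mathbf p,\mathbf q)\le\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|\lesssim\|\tau(\mathbf p)-\tau(\mathbf q)\|$.*
3. *The laws of $T$ under $\mathbf p$ and $\mathbf q$ have a coupling with $\mathbb E\|T-T'\|^2\le2\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|^2$.*

The proof is in Section 2.3. We also use a standard implication for random $X\in\mathbb R^d$, obtained by averaging over $a\sim\mathcal N(0,I/(2\sigma^2))$:
$$\mathbb Ee^{\langle a,X\rangle}\le e^{\sigma^2\|a\|^2/2}\ \text{ for all }a\quad\Longrightarrow\quad\mathbb Ee^{\|X\|^2/(4\sigma^2)}\le2^{d/2}.\tag{3}$$

**A frame.** By Kashin's theorem [6], there is $U\in\mathbb R^{2k\times k}$ with orthonormal columns and $\|Ux\|_1\ge c\sqrt k\|x\|$ for all $x$. Hence, for an absolute constant $A\ge1$, every $x\ne0$ has at least $k/A$ *typical* indices $j$, meaning that
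$$\frac{\|x\|}{A\sqrt k}\le|(Ux)_j|\le\frac{A\|x\|}{\sqrt k}.\tag{4}$$
Indeed, the other indices contribute at most $3\sqrt k\|x\|/A$ to $\|Ux\|_1$, and the count follows by Cauchy–Schwarz on the typical ones.

**Squads and teams.** Let $h=\min\{\ell,2k\}$ and $b=\lfloor\ell/h\rfloor$. Partition $[2k]$ into $\lceil2k/h\rceil$ blocks of size at most $h$. A *squad* consists of one user per block. User $u$, with block $S_u$, can spend $b$ bits on each index in it. The number of squads $N$ satisfies
$$N\asymp n\min\{\ell,k\}/k,\qquad bN\asymp n\ell/k.$$
By hypothesis, $N$ is at least a large constant times $L_1$.

A *team* $\mathcal T$ is a fixed set of $N_{\mathcal T}$ squads, containing $n_{\mathcal T}$ users. Its *noise level* $\eta_{\mathcal T}$ is defined by
$$\eta_{\mathcal T}^2=\frac km+\frac1{N_{\mathcal T}}\sum_{u\in\mathcal T}\mathcal E_u,\qquad\mathcal E_u=\sum_{j\in S_u}(Ue_u)_j^2+\Big(\|e_u\|^2-\frac km\Big)_+.$$
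Lemma 2.1, (3) and Cauchy–Schwarz give $\mathbb Ee^{m\mathcal E_u/4}\le(2^{|S_u|/2}\cdot2)^{1/2}\le e^{|S_u|}$. By independence,
$$\Pr\big[\eta_{\mathcal T}^2>(9k+4t/N_{\mathcal T})/m\big]\le e^{-t}.\tag{5}$$
The definition also gives, for every $\beta\ge2\eta_{\mathcal T}$,
$$\#\{u\in\mathcal T:\|e_u\|\ge\beta\}\le2N_{\mathcal T}\eta_{\mathcal T}^2/\beta^2.\tag{6}$$
Let $\eta$ be the noise level of all $N$ squads, so that $\eta_{\mathcal T}^2\le(N/N_{\mathcal T})\eta^2$.

Finally, for a large constant $C_w$, define
$$\Lambda=1+\frac{L_R}b+\mathbb 1\{R\ge2\}\frac{NL_{R-1}}{n2^\ell},\qquad w=C_w\sqrt{\frac\Lambda m},\qquad\Psi(\mathbf q)=\big(\mathbb E_{\mathbf q}e^{\mathrm i(UT)_j/w}\big)_{j\le2k}.$$
Note that $\Lambda/(mN)\asymp v_R$.

> **Sub-Gaussian Estimation Protocol.**
>
> **Localization stage.** At most $N/2$ squads run the $R$-round procedure of Section 2.1, which returns $z\in\mathbb R^k$.
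>
> **Refinement stage.** Two further teams of $\lfloor N/4\rfloor$ squads speak in round 1.
>
> - **Users:** For each $j\in S_u$, user $u$ sends an independent random sign. Its mean is $\cos((UT_u)_j/w)$ in the first team and $\sin((UT_u)_j/w)$ in the second.
> - **The server:** Average the signs to get an unbiased estimate $\hat\Psi$ of $\Psi(\mathbf p)$. Let $\mathbf q_0\in\mathcal P$ minimize $\|\tau(\mathbf q)-z\|$. Output a minimizer $\hat{\mathbf p}$ of $\|\Psi(\mathbf q)-\hat\Psi\|$ among $\mathbf q\in\mathcal P$ with $\|\tau(\mathbf q)-\tau(\mathbf q_0)\|\le w\sqrt k/(2A)$.

**Overview.** Each stage has its own guarantee. The first is deterministic, and therefore applies at every confidence level.

**Theorem 2.2.** *For every realization of the $T_u$, we have $\|z-\tau\|\lesssim\sqrt\Lambda\,\eta$.*

**Theorem 2.3.** *Let $w\ge C/\sqrt m$.*

*(a) With probability at least $1-e^{-t}$, $\|\hat\Psi-\Psi(\mathbf p)\|^2\lesssim(k+t)/N$.*

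*(b) If $\mathbf p,\mathbf q\in\mathcal P$ and $\|\tau(\mathbf p)-\tau(\mathbf q)\|\le w\sqrt k/A$, then $\|\tau(\mathbf p)-\tau(\mathbf q)\|\lesssim w\|\Psi(\mathbf p)-\Psi(\mathbf q)\|$.*

*Proof of Theorem 1.1.* By (5) and Theorem 2.2, with probability at least $1-2e^{-t}$ the bound of Theorem 2.3(a) holds and
$$\|\tau(\mathbf q_0)-\tau\|\le2\|z-\tau\|\lesssim\sqrt{\Lambda(k+t/N)/m}.$$
If $t\le Nk$, this is at most $w\sqrt k/(2A)$ for large $C_w$. Then $\mathbf p$ is feasible in the last minimization, and Theorem 2.3 gives $\|\tau(\hat{\mathbf p})-\tau\|^2\lesssim w^2(k+t)/N$.

If $t>Nk$, the triangle inequality gives $\|\tau(\hat{\mathbf p})-\tau\|^2\lesssim\Lambda t/(mN)$.

In both cases Lemma 2.1 yields $\mathrm{TV}(\hat{\mathbf p},\mathbf p)^2\lesssim v_R(k+t)$. Applying this with $t+1$ in place of $t$ proves (2). $\square$

### 2.1 Localization: proof of Theorem 2.2

We state the subroutines first and prove their guarantees afterwards. The first one shrinks a ball containing $\tau$. Its users need not know the radius of that ball, because each can substitute its own distance from the center.

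**Lemma 2.4 (Shrink).** *Let $K\ge2$ and $N_{\mathcal T}\ge C\log K$. There are encoders taking $T_u$ and a radius $s_u$, and a decoder taking the messages, a center $a$ and a radius $s$, with the following properties. The output $z$ always satisfies $\|z-a\|\le s$. Write $d=\|\tau-a\|$, and suppose that either*

*(i) $d\le s$, and $s_u=s$ for all $u$; or*

*(ii) $4\eta_{\mathcal T}\le d\le s\le32d$, and $s_u=\|T_u-a\|$ for all $u$.*

*Then $\|z-\tau\|\le s/K+C\sqrt{1+(\log K)/b}\;\eta_{\mathcal T}$.*

**Lemma 2.5.** *Let $a,a'$ be public points of norm at most 2, and let $d=\|\tau-a\|$. A team can perform any one of the following tasks in one round.*

- ***Vote.*** *Select one of $a,a'$ whose distance to $\tau$ is at most $\min\{d,\|\tau-a'\|\}+8\eta_{\mathcal T}$.*
- ***Hash.*** *If $n_{\mathcal T}\ge CL_2$, return $s>0$ such that $d\le s\le32d$ whenever $d\ge41\eta_{\mathcal T}$.*
- ***Poll.*** *Given a public set $\mathcal B$ of powers of two with $1\le|\mathcal B|\le n_{\mathcal T}$, put $\zeta=9\eta_{\mathcal T}\sqrt{1+|\mathcal B|N_{\mathcal T}/(2^\ell n_{\mathcal T})}$. Return $0\le s\le8\max\{d,\zeta\}$ such that $s\ge d$ whenever $d\ge4\zeta$ and $\mathcal B$ meets $(d/4,d/2]$.*

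We now prove Theorem 2.2. Let $R^*$ be the least $r\ge2$ with $L_{r-1}=1$. Since $\Lambda$ is constant for $R\ge R^*$, we may assume $R\le R^*$. The sequence $L_r$ at least halves at each step while $L_r\ge4$. Hence
$$2^R\lesssim L_2,\qquad 2^R(R+L_2)\lesssim L_1.$$
For a large constant $C_1$, put $K_r=C_12^{R-r}\sqrt{L_r}$.

Round 1 uses one team of $\lfloor N/4\rfloor$ squads. Each round $r\ge2$ uses five teams of $\lfloor2^{r-R}N/40\rfloor$ squads. By the last display and the hypothesis on $N$, these teams are large enough for the calls below. Every team of round $r$ has noise level $O(2^{(R-r)/2}\eta)$. All outputs are projected onto the ball of radius 2 about the origin, which does not increase their distance to $\tau$.

After each round $r<R$, the server holds points $a_r,a_r'$ and a radius $\rho_r>0$ for which at least one of the following holds:

- **(I1)** $\|a_r-\tau\|\le C_12^{R-r}\eta$;
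- **(I2)** $\|a_r'-\tau\|\le\min\{\rho_r,K_r\eta\}$ and $\rho_r\le128K_{r-1}\eta$.

In either case, one of the two points is within $K_r\eta$ of $\tau$. We have $\log K_{r-1}\le3(\log C_1)2^{R-r}L_r$. For any given constant $C$, a large $C_1$ therefore ensures
$$64+C\,2^{(R-r)/2}\sqrt{\log K_{r-1}}\le K_r.\tag{7}$$

**The first round.** Run Shrink with center $0$, all radii equal to 2, and $K=K_0$. Since $K_0\eta\ge1$, Lemma 2.4(i) bounds the error by $2\eta+C\sqrt{1+(\log K_0)/b}\,\eta$. For $R=1$ this proves the theorem. Otherwise, let $a_1=a_1'$ be the output and let $\rho_1=4$. Then (I2) holds by (7).

**Rounds $1<r<R$.** One team votes between $a_{r-1}$ and $a_{r-1}'$. Simultaneously, for each of these two centers, one team runs Hash and another encodes for Shrink with $K=K_{r-1}$. In the latter team, $s_u$ is the distance from $T_u$ to the center.

The server sets $a_r$ to the winner of the vote and uses only the two teams attached to it. It obtains $s$ from Hash, decodes Shrink with $(a_r,s)$ to get $a_r'$, and sets $\rho_r=2s$.

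The vote guarantees $d:=\|a_r-\tau\|\le2K_{r-1}\eta$. If $d\le C_12^{R-r}\eta$, then (I1) holds. Otherwise Hash succeeds, so
$$d\le s\le32d\le64K_{r-1}\eta.$$
Thus $\|a_r'-\tau\|\le s+d\le\rho_r\le128K_{r-1}\eta$. Lemma 2.4(ii) and (7) give $\|a_r'-\tau\|\le K_r\eta$, so (I2) holds.

**The last round, for $R\ge2$.** Proceed in the same way with $K=K_{R-1}$, but replace Hash by Poll. Write $\rho=\rho_{R-1}$, and take for $\mathcal B$ the $O(L_{R-1})$ powers of two in $[\rho/K_{R-2},\rho]$. Let $z$ be the output of Shrink.

Let $d$ be the distance from the winner of the vote to $\tau$. For a constant $C_2$ much larger than $C_1$, put
$$\zeta'=C_2\eta\sqrt{1+NL_{R-1}/(n2^\ell)}\ge4\zeta.$$
If $d\le\zeta'$, then $\|z-\tau\|\le d+s\le9\zeta'\lesssim\sqrt\Lambda\,\eta$.

If $d>\zeta'$, the guarantee of the vote rules out (I1) for round $R-1$. So (I2) held, and the same guarantee gives $d\le2\min\{\rho,K_{R-1}\eta\}$. We also have $d/4\ge128\eta\ge\rho/K_{R-2}$. Hence $\mathcal B$ meets $(d/4,d/2]$, and Poll returns $d\le s\le8d$. By Lemma 2.4(ii),
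$$\|z-\tau\|\le16\eta+C\sqrt{1+L_R/b}\;\eta\lesssim\sqrt\Lambda\,\eta.\qquad\square$$

#### 2.1.1 Proof of Lemma 2.4

Let $B=2^b$. For a level $i\in\mathbb Z$ and an offset $o\in\{0,\frac14,\frac12,\frac34\}$, define
$$Q_{i,o}(y)=\lfloor y/B^i+o\rfloor\bmod B,\qquad\mathrm{lev}(\delta)=\lfloor\log_B(2\delta)\rfloor.$$

**Claim 2.6.** *Let $\delta=y'-y>0$ and $i=\mathrm{lev}(\delta)$. For some offset $o$, every fiber of $Q_{i,o}$ is at distance at least $\delta/4$ from one of $y,y'$.*

*Proof.* We have $B^i/2\le\delta<B^{i+1}/2$. Choose the offset so that a cell boundary $\beta$ lies within $B^i/8\le\delta/4$ of the midpoint of $y,y'$. The open $\delta/4$-neighborhoods of $y$ and $y'$ then lie in $(\beta-\delta,\beta)$ and $(\beta,\beta+\delta)$ respectively. These intervals are covered by the $B/2$ cells on either side of $\beta$, and those $B$ cells have distinct values. $\square$

*Encoding.* Put $M=1+\lceil\log_B(2^{13}A^2K)\rceil\lesssim1+(\log K)/b$. Give each squad a label consisting of a residue modulo $M$ and an offset, using every label at least $N_{\mathcal T}/(8M)$ times.

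The *window* of user $u$ consists of the $M$ consecutive integers ending at $\mathrm{lev}(128As_u/\sqrt k)$. The user takes the unique level $i$ in its window that has its residue, and sends $Y_{uj}=Q_{i,o}((UT_u)_j)$ for $j\in S_u$. If $s_u=0$, it sends anything.

*Decoding.* If $s=0$, output $a$. Otherwise let
$$I=\{\mathrm{lev}(\delta):s/(AK\sqrt k)\le\delta\le2As/\sqrt k\}.$$
By the choice of $M$, the window of $u$ contains $I$ whenever $s/64\le s_u\le64s$. The server discards users whose residue does not occur in $I$. For each other user, let $Q_u$ be the quantizer with that user's offset and the unique level in $I$ having that user's residue. The output $z$ minimizes $\sum_uD_u(z)$ over $\|z-a\|\le s$, where
$$D_u(z)=\min\Big\{s^2,\ \sum_{j\in S_u}\mathrm{dist}\big((Uz)_j,Q_u^{-1}(Y_{uj})\big)^2\Big\}.$$

*Analysis.* If user $u$ really used $Q_u$, then $D_u(\tau)\le\mathcal E_u$. This always happens in case (i). In case (ii), it happens when $\|e_u\|\le d/2$. The remaining users have $\mathcal E_u\ge d^2/8\gtrsim s^2\ge D_u(\tau)$. Since $\tau$ is feasible,
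$$\sum_u\big(D_u(z)+D_u(\tau)\big)\le2\sum_uD_u(\tau)\lesssim N_{\mathcal T}\eta_{\mathcal T}^2.\tag{8}$$

Let $x=z-\tau$, so that $\|x\|\le2s$, and suppose $\|x\|>s/K$. For each typical index $j$ of $x$, Claim 2.6 supplies a level in $I$ and an offset separating $(Uz)_j$ from $(U\tau)_j$. Let $\nu_u$ count the typical $j\in S_u$ for which these agree with $Q_u$. Then $\sum_u\nu_u\ge kN_{\mathcal T}/(8AM)$, and by (4),
$$D_u(z)+D_u(\tau)\ge\min\Big\{s^2,\frac{\nu_u\|x\|^2}{16A^2k}\Big\}=\frac{\nu_u\|x\|^2}{16A^2k}.$$
The equality uses $\nu_u\le2k$. Summing and comparing with (8) gives $\|x\|^2\lesssim M\eta_{\mathcal T}^2$. $\square$

#### 2.1.2 Proof of Lemma 2.5

*Vote.* Each user names the point closer to $T_u$, and the majority wins. By (6), some user who named the winner has $\|e_u\|<4\eta_{\mathcal T}$. The triangle inequality gives the bound.

*Hash.* If $d\ge\eta_{\mathcal T}$, then $j^*=\lfloor\log d\rfloor$ lies in a fixed set of $O(L_1)$ candidates, because $\sqrt{k/m}\le d\le4$. Write $\langle j\rangle=\{j-1,j,j+1\}$. Fix functions $f_u:\mathbb Z\to\{0,1\}$ with the following property: for all candidates with $|j-j'|\ge3$, at least $n_{\mathcal T}/100$ users have $f_u\equiv0$ on $\langle j\rangle$ and $f_u\equiv1$ on $\langle j'\rangle$. A uniformly random function does this for a given pair with probability $1/64$. So such functions exist for $n_{\mathcal T}\ge CL_2$, by Chernoff and union bounds.

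User $u$ sends $f_u(\lfloor\log\|T_u-a\|\rfloor)$, or any bit if $T_u=a$. It *contradicts* $j$ if its bit is not in $f_u(\langle j\rangle)$. The server takes a least contradicted candidate $\hat\jmath$ and returns $s=2^{\hat\jmath+3}$.

Only users with $\|e_u\|>d/2$ can contradict $j^*$. When $d\ge41\eta_{\mathcal T}$, there are fewer than $n_{\mathcal T}/200$ of them by (6). Hence fewer than $n_{\mathcal T}/100$ users contradict $j^*$ or $\hat\jmath$. This forces $|\hat\jmath-j^*|\le2$, and so $d\le s\le32d$.

*Poll.* Split $\mathcal B$ into $G=\lceil|\mathcal B|/(2^\ell-1)\rceil$ groups of at most $2^\ell-1$ thresholds. Assign at least $n_{\mathcal T}/(2G)$ users to each group. A user reports how many thresholds of its group are exceeded by $\|T_u-a\|$. The server returns four times the largest threshold that a majority of its users report as exceeded, or 0 if there is none.

By (6), fewer than $n_{\mathcal T}/(4G)$ users have $\|e_u\|\ge\zeta/2$. A threshold $\beta\ge\zeta$ is therefore declared exceeded if $d\ge2\beta$, and is not declared exceeded if $d\le\beta/2$. Both assertions follow. $\square$

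### 2.2 Refinement: proof of Theorem 2.3

(a) Let $Y\in\{\pm1\}^{S_u}$ be a user's message. The map $T\mapsto\sum_{j\in S_u}a_j\cos((UT)_j/w)$ is $\|a\|/w$-Lipschitz, as is its sine analogue. Hoeffding's lemma conditionally on $T$, followed by Lemma 2.1, gives
$$\mathbb Ee^{\langle a,Y-\mathbb EY\rangle}\le e^{\|a\|^2/2+\|a\|^2/(4mw^2)}\le e^{\|a\|^2}.$$
The users are independent. Hence $\hat\Psi-\Psi(\mathbf p)$, viewed in $\mathbb R^{4k}$, satisfies (3) with $\sigma^2=2/\lfloor N/4\rfloor$. Markov's inequality proves (a).

(b) Let $x=\tau(\mathbf p)-\tau(\mathbf q)$. Couple $T,T'$ as in Lemma 2.1, and put $X=U(T-\tau(\mathbf p))/w$ and $X'=U(T'-\tau(\mathbf q))/w$. These vectors are centered, their coordinates have variance at most $1/(2mw^2)$, and $\mathbb E\|X-X'\|^2\lesssim\|x\|^2/w^2$.

Let $\phi_j=\mathbb Ee^{\mathrm iX_j}$ and $\phi_j'=\mathbb Ee^{\mathrm iX_j'}$. Then $|\phi_j|\ge1/2$, so
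$$|\Psi_j(\mathbf p)-\Psi_j(\mathbf q)|+|\phi_j-\phi_j'|\ge\tfrac12\big|e^{\mathrm i(Ux)_j/w}-1\big|.$$
For typical $j$ we have $|(Ux)_j|\le w$, so the right side is at least $|(Ux)_j|/(4w)$. By (4),
$$\|\Psi(\mathbf p)-\Psi(\mathbf q)\|+\|\phi-\phi'\|\ge\frac{\|x\|}{4A^{3/2}w}.$$
The function $y\mapsto e^{\mathrm iy}-\mathrm iy$ has derivative of modulus at most $|y|$. Since $X$ and $X'$ are centered,
$$|\phi_j-\phi_j'|\le\mathbb E\big[|X_j-X_j'|(|X_j|+|X_j'|)\big].$$
By Cauchy–Schwarz, $\|\phi-\phi'\|\lesssim\|x\|/(w^2\sqrt m)$. For $w\ge C/\sqrt m$, this is at most half of $\|x\|/(4A^{3/2}w)$, which proves (b). $\square$

### 2.3 Smoothing: proof of Lemma 2.1

We use a fixed-sample-size analogue of the classical representation of the noncentral chi-square law as a Poisson mixture. Let
$$G=\chi_{2m+1}\sqrt{\mathbf p}+g,$$
where $g$ is an independent standard Gaussian on the orthogonal complement of $\sqrt{\mathbf p}$. We claim that $\sqrt{2m+1}\,T$ has the law of $(|G_i|)_{i\le k}$.

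After multiplication by a random sign, $G$ has density proportional to $\langle\sqrt{\mathbf p},x\rangle^{2m}e^{-\|x\|^2/2}$. Summing over the signs of the coordinates removes every monomial with an odd exponent. So $(|G_i|)_i$ has density on the positive orthant proportional to
$$e^{-\|x\|^2/2}\sum_{z_1+\dots+z_k=m}\ \prod_i\frac{\mathbf p_i^{z_i}x_i^{2z_i}}{(2z_i)!}.$$
The density of $\chi_{2z+1}$ is $\sqrt{2/\pi}\,\frac{2^zz!}{(2z)!}x^{2z}e^{-x^2/2}$. Mixing products of these densities with multinomial weights gives the same expression up to a constant. This proves the claim.

As $\chi_{2m+1}$ is the norm of a Gaussian vector, $T$ is distributed as a $(2m+1)^{-1/2}$-Lipschitz image of a standard Gaussian. Gaussian concentration gives item 1.

For item 3, let $G'$ be the image of $G$ under the planar rotation taking $\sqrt{\mathbf p}$ to $\sqrt{\mathbf q}$. Then $G'$ has the law associated with $\mathbf q$, and $\mathbb E\|G-G'\|^2=(2m+2)\|\sqrt{\mathbf p}-\sqrt{\mathbf q}\|^2$.

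For item 2, we have $\mathbb E\|T\|^2=(2m+k)/(2m+1)\le2$, and the bound on TV follows from Cauchy–Schwarz. The means $\mu_d=\mathbb E\chi_d$ satisfy $\mu_{d+2}-\mu_d=\mu_d/d\gtrsim d^{-1/2}$. Write $\tau_i=f(\mathbf p_i)$. For $p\ge1/(2m)$ and $Z'\sim\mathrm{Bin}(m-1,p)$, Jensen's inequality gives
$$f'(p)=\frac{m\,\mathbb E[\mu_{2Z'+3}-\mu_{2Z'+1}]}{\sqrt{2m+1}}\gtrsim\sqrt{\frac m{2mp+1}}\ge\frac1{2\sqrt p}.$$
Integrating between $\mathbf p_i$ and $\mathbf q_i$ finishes the proof. $\square$

### 2.4 Prescribed exponents: proof of Theorem 1.3(b)

Here $N\asymp n\ell/k$. For $0\le j\le J$, give team $j$ a total of $\lceil N4^jt_j/(2n\ell\lambda)\rceil+C$ squads. This is $\gtrsim4^jt_j/m$, and the teams use at most $N$ squads together.

Apply (5) with $t=t_j+J-j+1$. Team $j$ then has noise level $O(2^{-j})$ except with probability $e^{-t_j-(J-j+1)}$. Because the $t_j$ are nonincreasing, teams $0,\dots,j$ all satisfy their bounds except with probability $e^{-t_j}$.

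Team $j$ encodes for Shrink with $K=4$ and the fixed radius $s_j=C'2^{-j}$, where $C'$ is large. This needs no interaction. The server starts from $a_0=0$ and decodes team $j$ with $(a_j,s_j)$ to obtain $a_{j+1}$.

If teams $0,\dots,j$ satisfy their bounds, Lemma 2.4(i) and induction give $\|a_{j+1}-\tau\|\le s_j/2$. The later steps move the estimate by at most $\sum_{i>j}s_i\le s_j$. Output a $\mathbf q\in\mathcal P$ minimizing $\|\tau(\mathbf q)-a_{J+1}\|$. By Lemma 2.1, its error is $O(2^{-j})$. $\square$

## 3 Lower bounds

We run the protocol on data from a perturbed distribution. The resulting transcript carries no information about the fine details of the true distribution. We then show that, for a suitable size of perturbation, this transcript is not too unlikely under the true distribution.

### 3.1 Our instances and the main lemma

Let $k'=\lfloor k/2\rfloor$ and $\varphi(y)=\mathrm{dist}(y,\mathbb Z)\in[0,\frac12]$. For $x\in\mathbb R^{k'}$, define
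$$\mathbf p_x(2i-1)=\frac{1+\varphi(x_i)}{2k'},\qquad\mathbf p_x(2i)=\frac{1-\varphi(x_i)}{2k'}\qquad(i\le k').$$
The prior is
$$x=\sum_{i\ge0}2^{-i}\xi_i,$$
where the *digits* $\xi_i$ are independent standard Gaussians in $\mathbb R^{k'}$. A *$j$-copy* of $x$ keeps the digits $\xi_{<j}$ and redraws all the others.

**Lemma 3.1.** *Conditionally on $\xi_{<j}$, every fixed $\mathbf q\in\Delta_k$ satisfies $\Pr[\mathrm{TV}(\mathbf q,\mathbf p_x)\ge2^{-j}/384]\ge3/4$.*

*Proof.* Each $x_i$ has a Gaussian conditional density $f\le2^{j-1}$. Unimodality gives $\sum_{z\in\mathbb Z}f(y+z)\le1+\max f$, so the density of $\varphi(x_i)$ is at most $3\cdot2^j$. Hence
$$\Pr\big[|\mathbf p_x(2i-1)-\mathbf q(2i-1)|\le2^{-j}/(96k')\big]\le1/8.$$
By Markov's inequality, with probability at least $3/4$ this event fails for at least $k'/2$ indices. Summing over those indices gives the bound. $\square$

For an $\ell$-bit channel $W$, let $W_x(y)$ be the probability of the message $y$ on $m$ samples from $\mathbf p_x$. A direct computation gives $\chi^2(\mathbf p_x\|\mathbf p_{x'})\le4\|x-x'\|^2/k$. By Cauchy–Schwarz, $W_x(y)^2\le W_{x'}(y)(1+\chi^2(\mathbf p_x\|\mathbf p_{x'}))^m$. We obtain a Harnack inequality of the type in [14]:
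$$\ln\frac1{W_{x'}(y)}\le2\ln\frac1{W_x(y)}+4\lambda\|x-x'\|^2.\tag{9}$$

The next lemma says that a channel has a single budget to share among all scales.

**Lemma 3.2.** *Fix $j_0\ge0$, the digits $\xi_{<j_0}$, and an $\ell$-bit channel $W$. There are $\alpha_j\ge0$ with $\sum_{j\ge j_0}\alpha_j\le2\ell$ for which the following holds. For each $j\ge j_0$, if $x'$ is a $j$-copy of $x$ and $Y\sim W_{x'}$, then*
$$\mathbb E\ln\frac1{W_x(Y)}\le2\ell+16\lambda4^{-j}\alpha_j.$$

*Proof.* By symmetry, we may draw $Y\sim W_x$ and evaluate its likelihood at the copy. Put $I_i=I(\xi_i;Y\mid\xi_{<i})$, in nats. The chain rule gives $\sum_{i\ge j_0}I_i\le\ell$.

Talagrand's inequality [13] states that any law $\mu$ on $\mathbb R^{k'}$ can be coupled with the standard Gaussian $\gamma$ at mean squared distance at most $2\,\mathrm{KL}(\mu\|\gamma)$. Draw $Y$ first. Then draw pairs $(\xi_i,\xi_i')$ successively for $i\ge j_0$, using such a coupling between the law of $\xi_i$ given $(Y,\xi_{<i})$ and $\gamma$. This preserves the joint law of $(Y,\xi)$ and gives $\mathbb E\|\xi_i-\xi_i'\|^2\le2I_i$.

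Each $\xi_i'$ is standard Gaussian and independent of everything drawn at earlier steps. So $(\xi_i')_{i\ge j}$ is an i.i.d. sequence independent of $(Y,\xi_{<j})$. Consequently,
$$x^{(j)}=\sum_{i<j}2^{-i}\xi_i+\sum_{i\ge j}2^{-i}\xi_i'$$
has the same joint law with $Y$ as a $j$-copy does.

Put $\alpha_j=\sum_{i\ge j}2^{j-i}I_i$, so that $\sum_j\alpha_j\le2\ell$. By Cauchy–Schwarz,
$$\mathbb E\|x-x^{(j)}\|^2\le\Big(\sum_{i\ge j}2^{-i}\Big)\Big(\sum_{i\ge j}2^{-i}\cdot2I_i\Big)=4\cdot4^{-j}\alpha_j.$$
Now take expectations in (9) with $x'=x^{(j)}$, and use $\mathbb E\ln(1/W_x(Y))=H(Y\mid x)\le\ell$. $\square$

Given the public randomness, the *cost* of a transcript $y$ under $x$ is
$$\mathrm{cost}(y,x)=-\ln\Pr_{\mathbf p_x}[y]=\sum_u\ln\frac1{W_{u,x}(y_u)}.$$
Here $W_u$ is the channel selected for user $u$ by the earlier rounds of $y$. We regard the server's randomness as public.

### 3.2 The Kraft inequality: proof of Theorem 1.3(a)

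Run the protocol on a $j$-copy of $x$, obtaining $Y$, and let $G_j=\mathbb E\,\mathrm{cost}(Y,x)$. Sum Lemma 3.2 over the users and average over the public randomness. Since $\sum_{j\le J}4^j\le2\lambda$, this gives
$$\sum_{j\le J}4^jG_j\lesssim n\ell\lambda.$$
By Markov's inequality and Lemma 3.1, with probability at least $1/2$ we have both $\mathrm{cost}(Y,x)\le4G_j$ and $\mathrm{TV}(\hat{\mathbf p}(Y),\mathbf p_x)\ge2^{-j}/384$.

Whenever such a $Y$ exists for a given $x$ and public randomness, a true execution on $\mathbf p_x$ produces it with probability at least $e^{-4G_j}$. Averaging over the prior and the public randomness gives $e^{-t_j}\ge e^{-4G_j}/2$. Thus $t_j\le4G_j+1$, and the result follows. $\square$

### 3.3 The term $kL_R/\ell$

We turn to Theorem 1.2. Fix a $v$-sub-Gaussian $R$-round protocol. By (2), its expected error is at most $\sqrt{v(k+1)}$. The centralized minimax bound $\Omega(\sqrt{k/(mn)})$ gives $v\gtrsim1/(mn)$, which is the first term of $v_R$.

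Condition (2) also implies $\mathbb E_{\mathbf p}\exp(\mathrm{TV}(\hat{\mathbf p},\mathbf p)^2/(2v))\le2e^{k/2}$. We can therefore fix the public randomness so that
$$\Phi(x):=\sum_y\exp\Big(\frac{\mathrm{TV}(\hat{\mathbf p}(y),\mathbf p_x)^2}{2v}-\mathrm{cost}(y,x)\Big)$$
has prior mean at most $2e^{k/2}$. With probability at least $7/8$ we have $\Phi(x)\le16e^{k/2}\le e^{2k}$. Call such an $x$ *good*. For good $x$,
$$\frac{\mathrm{TV}(\hat{\mathbf p}(y),\mathbf p_x)^2}{2v}\le\mathrm{cost}(y,x)+2k\qquad\text{for every transcript }y.\tag{10}$$

**Forged transcripts.** Let $1\le R'\le R$ and $M_r=\lceil L_r/8\rceil$. Draw $D_r$ uniformly from $\{0,\dots,M_r-1\}$, independently of each other and of $x$, and put $j_r=D_1+\dots+D_r$. For $r=1,\dots,R'$, generate the messages of round $r$ from samples of a fresh $j_r$-copy of $x$.

Let $\mathcal F_r$ be generated by $j_1,\dots,j_r$, the digits $\xi_{<j_r}$, and the messages of rounds $1,\dots,r$. Set $j_0=0$ and let $\mathcal F_0$ be trivial. Given $\mathcal F_r$, the remaining digits of $x$ and the later $D_s$ retain their original independent laws.

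**Lemma 3.3.** *Let $Y$ be the forged transcript of the first $R'$ rounds, and let $j=j_{R'}$. Then $4^j\lesssim\lambda/L_{R'}$ always, and*
$$\mathbb E\big[4^j\,\mathrm{cost}(Y,x)\big]\lesssim n\ell\lambda/L_{R'}.$$

*Proof.* Put $\Gamma_r=\prod_{r<s\le R'}4^{M_s-1}$. We have $M_s-1\le L_s/8$. Moreover, $M_s=1$ unless $L_s>8$, in which case $L_{s+1}\le L_s/2$. So $\sum_{s>r}(M_s-1)\le L_{r+1}/4$, and for $r<R'$,
$$\Gamma_r\le2^{L_{r+1}/2}\lesssim\frac{2^{L_{r+1}}}{L_{r+1}}\le\frac{2L_r}{L_{R'}}.$$
The bound $\Gamma_r\lesssim L_r/L_{R'}$ is trivial for $r=R'$. The first assertion follows from $4^j\le\Gamma_0$.

Now condition on $\mathcal F_{r-1}$. This fixes the users of round $r$ and their channels. Apply Lemma 3.2 to one such user, with the digits below $j_{r-1}$ fixed. Use $4^j\le\Gamma_0$ for its first term and $4^j\le4^{j_r}\Gamma_r$ for its second, and average over $D_r$. This gives
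$$\mathbb E\Big[4^j\ln\frac1{W_{u,x}(Y_u)}\,\Big|\,\mathcal F_{r-1}\Big]\le2\ell\Gamma_0+\frac{32\lambda\ell\,\Gamma_r}{M_r}\lesssim\frac{\ell\lambda}{L_{R'}}.$$
At most $n$ users speak in total, so summing proves the lemma. $\square$

Take $R'=R$ and $j=j_R$. Consider the three events

- $x$ is good;
- $\mathrm{cost}(Y,x)\le C4^{-j}n\ell\lambda/L_R$;
- $\mathrm{TV}(\hat{\mathbf p}(Y),\mathbf p_x)\ge2^{-j}/384$.

They fail with probability at most $1/8$, $1/4$ and $1/4$. The second bound uses Lemma 3.3, and the third uses Lemma 3.1 conditionally on $\mathcal F_R$. On an outcome where all three hold, (10) gives
$$\frac1v\lesssim\frac{n\ell\lambda}{L_R}+k4^j\lesssim\frac{(n\ell+k)\lambda}{L_R}.$$
Since $n\ell\ge k$, we conclude that $v\gtrsim kL_R/(mn\ell)$.

### 3.4 The term $L_{R-1}/2^\ell$

Let $R\ge2$ and $R'=R-1$, and write $L=L_{R'}$. We may assume $2^\ell\le L$, since otherwise this term is dominated by $1/(mn)$. We construct one transcript that is cheap under two well-separated distributions.

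**The first $R-1$ rounds.** Let $Y^-$ be their forged transcript, let $j=j_{R'}$, and let $x'$ be the $j$-copy used in round $R'$. Given $\mathcal F_{R'-1}$ and $D_{R'}$, the vectors $x$ and $x'$ have the same law, and this law does not depend on $D_{R'}$. This has two consequences.

First, $D_{R'}$ is independent of $(\mathcal F_{R'-1},x',Y^-)$. The protocol thus enters its last round knowing nothing about $D_{R'}$.

Second,
$$\mathbb E\big[4^j\big(\mathrm{cost}(Y^-,x)+\mathrm{cost}(Y^-,x')\big)\big]\lesssim n\ell\lambda/L.\tag{11}$$
For $x$, this is Lemma 3.3. For $x'$, the rounds before $R'$ contribute the same expectation as for $x$. The messages of round $R'$ were generated under $x'$, so each has expected cost at most $\ell$, and $4^j\lesssim\lambda/L$.

**The last round.** Complete $Y^-$ to a transcript $Y$ by giving each user $u$ of round $R$ its most likely message $y_u$ under $x$. Each such message costs at most $\ell$ under $x$.

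Let $F_{u,y}=\ln(1/W_{u,x'}(y))$, which is a function of $(x',Y^-)$. Since $\mathbb E[4^j\|x-x'\|^2]=8k'/3\le2k$, the event
$$E=\{\|x-x'\|^2\le20k4^{-j}\}$$
has probability at least $9/10$. On $E$, inequality (9) gives
$$4^jF_{u,y_u}\le2\ell4^j+80m\le C_3m$$
for an absolute constant $C_3$, because $\ell4^j\lesssim\ell\lambda/L\le m$.

Now sum over all $2^\ell$ possible messages and average over the independent variable $D_{R'}$:
$$\mathbb E\big[4^jF_{u,y_u}\mathbb 1_E\mid\mathcal F_{R'-1},x',Y^-\big]\le\frac1{M_{R'}}\sum_y\ \sum_{i\ge0:\,4^iF_{u,y}\le C_3m}4^iF_{u,y}\le\frac{4C_3m2^\ell}{3M_{R'}}.\tag{12}$$
The last step sums a geometric series for each $y$.

**Conclusion.** Sum (12) over the users, add (11), and apply Markov's inequality. Since $M_{R'}\ge L/8$ and $\ell\lambda\le m2^\ell$, with probability at least $3/4$,
$$\max\{\mathrm{cost}(Y,x),\mathrm{cost}(Y,x')\}\lesssim4^{-j}mn2^\ell/L.$$
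Both $x$ and $x'$ have the prior law, so both are good with probability at least $3/4$. By Lemma 3.1, $\mathrm{TV}(\mathbf p_x,\mathbf p_{x'})\ge2^{-j}/384$ with probability at least $3/4$.

Take an outcome on which these three events hold. Then $\hat{\mathbf p}(Y)$ is at distance at least $2^{-j}/768$ from one of $\mathbf p_x,\mathbf p_{x'}$. Applying (10) to that one gives
$$\frac1v\lesssim\frac{mn2^\ell}L+k4^j\lesssim\frac{mn2^\ell}L.$$
This is the third term of $v_R$, and completes the proof of Theorem 1.2. $\square$
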